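\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\flip}{\mathrm{flip}}
\newcommand{\del}{\mathrm{del}}

\title{Unsatisfiable Linear CNF Formulas: Smaller Examples,\\
and Matching Lower Bounds under Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CNF formula is \emph{linear} if no two clauses share two variables, and
\emph{weakly linear} if no two clauses share two literals. Scheder proved that
a smallest unsatisfiable $k$-CNF formula of either kind has between
$\Omega(4^k/k^2)$ and $4k^24^k$ clauses. Let $N_k=(\ln 2)^2k^24^k$. We lower
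the upper bound to $(1+o(1))N_k$ for linear formulas and to
$(\frac14+o(1))N_k$ for weakly linear ones, and we close the gap of order
$k^4$ for formulas whose unsatisfiability withstands random noise. First, every
weakly linear formula with at most $(1-\varepsilon)N_k/4$ clauses is
satisfiable with high probability after each occurrence of a literal is negated
with probability $p$, where $1/k\ll p\le\frac12$. For linear formulas and
$p=\frac12$, this holds up to $(1-\varepsilon)N_k$ clauses. Both constants are
optimal. Second, deleting each clause with probability $\eta$ has the same
effect on weakly linear formulas with up to $ck^24^k/\ln^2(1/\eta)$ clauses,
for an absolute constant $c>0$ and $2^{-ck}\le\eta\le\frac12$. The lower bounds
need the noise; without it, the order of magnitude remains open.
\end{abstract}

\section{Introduction}

How many clauses does it take to build a contradiction if the clauses may
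hardly overlap? With no restriction on overlaps, $2^k$ clauses of size $k$ are
necessary and sufficient. If two clauses may have only one variable in common,
the answer is $4^k$ up to a factor polynomial in $k$. This paper is about that
factor.

A \emph{literal} is a boolean variable $x$ or its negation $\bar x$. A
\emph{clause} is a set of literals over distinct variables, read as a
disjunction, and a \emph{formula} is a set of clauses, read as a conjunction.
In a \emph{$k$-CNF formula} all clauses have exactly $k$ literals. An assignment
\emph{violates} a clause if it makes all its literals false. We write $\vbl(C)$
and $\vbl(F)$ for the variables of a clause $C$ and of a formula $F$. The
formula is \emph{linear} if $|\vbl(C)\cap\vbl(D)|\le1$ for all distinct
$C,D\in F$, and \emph{weakly linear} if $|C\cap D|\le1$ for all distinct
$C,D\in F$. A hypergraph is linear if distinct edges share at most one vertex.

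\medskip
\emph{Example.} The formula $(x\vee y\vee z)\wedge(x\vee\bar y\vee\bar z)$ is
weakly linear but not linear. In a weakly linear formula two variables can
occur together in up to four clauses, one for each choice of their signs.
\medskip

Unsatisfiable linear $k$-CNF formulas exist for all $k$~\cite{PSZ,Sch07}. Our
starting point is the following estimate of their size.

\begin{theorem}[Scheder~\cite{Sch10}]\label{thm-old}
An unsatisfiable weakly linear $k$-CNF formula has more than
$4^k/(8e^2(k-1)^2)$ clauses, and some unsatisfiable linear $k$-CNF formula has
at most $4k^24^k$ clauses.
\end{theorem}

Throughout the paper we put
\[
N_k:=(k2^k\ln2)^2\approx0.48\,k^24^k .
\]
Asymptotic notation refers to $k\to\infty$, and $k$ is assumed to be large.

\begin{theorem}\label{thm-upper}
There is an unsatisfiable linear $k$-CNF formula with $(1+o(1))N_k$ clauses,
and an unsatisfiable weakly linear $k$-CNF formula with $(\frac14+o(1))N_k$
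clauses.
\end{theorem}

These bounds are smaller than the one in Theorem~\ref{thm-old} by factors of
about $8$ and $33$. The first only needs a better choice of parameters in
Scheder's construction, while the second uses a two-level construction. Most of
our work goes into showing that neither constant can be lowered by formulas
that tolerate noise, in the sense made precise below.

\subsection{Noise}

\begin{definition}
Let $F$ be a formula. The random formula $\flip_p(F)$ arises by negating every
occurrence of a literal independently with probability $p$. The random formula
$\del_\eta(F)$ arises by deleting every clause independently with probability
$\eta$.
\end{definition}

Thus $\flip_{1/2}(F)$ has the variable sets of $F$ and uniformly random signs.
Both operations preserve linearity, but flipping need not preserve weak
linearity. An event holds \emph{with high probability} (w.h.p.) if its
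probability tends to $1$, uniformly over all formulas under consideration.

\begin{theorem}\label{thm-flip}
Fix $\varepsilon\in(0,1)$, and let $p=p(k)\le\frac12$ satisfy $pk\to\infty$.
\begin{itemize}
\item[(a)] If $F$ is a weakly linear $k$-CNF formula with at most
$(1-\varepsilon)N_k/4$ clauses, then $\flip_p(F)$ is satisfiable w.h.p.
\item[(b)] If $F$ is a linear $k$-CNF formula with at most $(1-\varepsilon)N_k$
clauses, then $\flip_{1/2}(F)$ is satisfiable w.h.p.
\item[(c)] Both constants are optimal: each of the two formulas $F$ in
Theorem~\ref{thm-upper} can be chosen so that $\flip_p(F)$ is unsatisfiable
w.h.p.
\end{itemize}
\end{theorem}

By (b) and (c), the method of putting random signs on a linear hypergraph needs
exactly $(1+o(1))N_k$ clauses, even with the best choice of hypergraph. In (a)
the signs are adversarial as well, and the expected number of changes in a
clause may grow arbitrarily slowly. If we give up the exact constant, much
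weaker noise suffices.

\begin{theorem}\label{thm-del}
There is an absolute constant $c>0$ with the following property. If
$2^{-ck}\le\eta\le\frac12$ and $F$ is a weakly linear $k$-CNF formula with at
most
\[
\frac{c\,k^24^k}{\ln^2(1/\eta)}
\]
clauses, then $\del_\eta(F)$ is satisfiable w.h.p. On the other hand, there is
a linear $k$-CNF formula $F$ with at most $2k^24^k$ clauses for which
$\del_{1/2}(F)$ is unsatisfiable w.h.p.
\end{theorem}

For instance, the smallest linear formula that is likely to stay unsatisfiable
after losing a random millionth of its clauses has size $\Theta(k^24^k)$. Even
a deletion rate of $2^{-k^\theta}$, with $0<\theta<1$ fixed, forces
$\Omega(k^{2-2\theta}4^k)$ clauses. Noise alone does not explain these bounds.
Without the restriction on overlaps, the union bound shows that $O(k2^k)$
randomly signed clauses on $2k$ variables withstand both kinds of noise.

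Theorems~\ref{thm-flip} and~\ref{thm-del} say nothing about $p=0$ or $\eta=0$.
For the noiseless problem we improve only the upper bound of
Theorem~\ref{thm-old}, and only by a constant factor.

\subsection{Related Work}

The corresponding question for $2$-colorings of linear hypergraphs goes back to
Erd\H{o}s and Lov\'asz~\cite{EL}. They bounded the number of edges from below
by removing a vertex of largest degree from each edge and applying the Local
Lemma. The lower bound of Theorem~\ref{thm-old} is proved in the same way, and
Chandrasekaran, Goyal and Haeupler~\cite{CGH} treat formulas with larger
intersections. Kozik and Shabanov~\cite{KS}, improving on Kostochka and
Kumbhat~\cite{KK}, showed that a linear $k$-uniform hypergraph is $2$-colorable
if each edge meets at most $c'k2^k$ others, for an absolute constant $c'>0$.
This gives a lower bound of $\Omega(4^k)$ edges. The upper bound $O(k^24^k)$ is
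due to Kostochka and R\"odl~\cite{KR}. These lower bounds need no noise, but
they stay at least a factor of order $k^2$ below the constructions.

For uniformly random $k$-CNF formulas on $n$ variables, Frieze and
Wormald~\cite{FW} located the threshold at $(1+o(1))2^kn\ln2$ clauses when
$k-\log_2n\to\infty$. Liu, Gao and Xu~\cite{LGX} extended this to
$k\ge(\frac12+\theta)\log_2n$. Both papers use the second moment method, and so
do we, with weights on the assignments as in Achlioptas and Peres~\cite{AP}.
The new difficulty is that our formulas are arbitrary. The correlation of two
assignments is not a function of their distance, the degrees may be very
uneven, and short cycles may be abundant.

The model $\flip_p$ is Feige's smoothed model~\cite{Fei}. It was studied there
and in~\cite{GKM} for the purpose of refuting dense formulas.
Theorem~\ref{thm-del} says that a random set of clauses contains all clauses
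violated by some assignment. It is therefore close in spirit to the spread
lemma~\cite{ALWZ,FKNP} and its second moment proof~\cite{MNSZ}. We argue
directly, since the logarithmic factor in that lemma would be of order $k$ here
and would spoil the tight bound for constant $\eta$.

\section{Upper Bounds}\label{sec-upper}

Let $q\ge k$ be a prime power, and fix distinct $z_1,\dots,z_k\in GF(q)$. The
hypergraph $H(k,q)$ has vertex set $\{1,\dots,k\}\times GF(q)$ and the $q^2$
edges
\[
\{(i,a+bz_i):1\le i\le k\},\qquad a,b\in GF(q).
\]
It is linear, because two values of an affine function determine it. Up to
presentation, this is the hypergraph used in~\cite{KR,Sch10}.

\begin{proof}[Proof of Theorem~\ref{thm-upper} and Theorem~\ref{thm-flip}(c)]
\emph{Linear formulas.} Let $q$ be the least prime with $q\ge(k\ln2+1)2^k$. By
the prime number theorem, $q^2=(1+o(1))N_k$. Turn each edge of $H(k,q)$ into a
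clause with uniformly random signs. The expected number of satisfying
assignments of the resulting formula $F$ is
\[
2^{kq}(1-2^{-k})^{q^2}\le\exp\big(q(k\ln2-q2^{-k})\big)\le e^{-q}.
\]
The formula $\flip_p(F)$ has the same distribution as $F$. Hence some outcome
$F$ satisfies
\begin{equation}\label{eq-choose}
\mathbf 1[F\text{ is satisfiable}]+\Pr[\flip_p(F)\text{ is satisfiable}]=o(1),
\end{equation}
and this $F$ has both required properties.

\emph{Weakly linear formulas.} Let $r$ be the power of two with $k\le r<2k$,
let $q$ be the least prime with $qr\ge(k\ln2+2)2^{k-1}$, and put $Q=qr$. Then
$Q^2=(\frac14+o(1))N_k$. Give every vertex of $H(k,q)$ its own $r/2$ variables,
and thus its own $r$ literals. There are $kQ/2$ variables in all.

Every edge $e$ of $H(k,q)$ yields a \emph{block} of $r^2$ clauses as follows.
For each $i$, choose a uniformly random bijection from $\{i\}\times GF(r)$ to
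the $r$ literals of the $i$-th vertex of $e$. The block consists of the images
of the edges of $H(k,r)$. All bijections are chosen independently. Clauses of
one block share at most one literal because $H(k,r)$ is linear, and clauses of
different blocks do so because $H(k,q)$ is linear. We obtain a weakly linear
$k$-CNF formula $F$ with $Q^2$ clauses.

Fix an assignment and a block, and consider the block after flipping. Here we
also allow $p=0$. At each vertex exactly half of the literals are false, so the
$i$-th literal of a clause is false with probability $\frac12$, independently
for different $i$. Now take two clauses of the block. For all $i$ but at most
one, their $i$-th literals are drawn without replacement and then flipped
independently, so both are false with probability at most $\frac14$. Thus both
clauses are violated with probability at most $2\cdot4^{-k}$. By the Bonferroni
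inequality, the block contains a violated clause with probability at least
$r^22^{-k}(1-r^22^{-k})$. The $q^2$ blocks are independent, so the expected
number of satisfying assignments is at most
\[
\exp\Big(\tfrac12kQ\ln2-Q^22^{-k}(1-r^22^{-k})\Big)\le e^{-Q/2}.
\]
This applies to both $F$ and $\flip_p(F)$, so some outcome satisfies
\eqref{eq-choose}.
\end{proof}

For the last statement of Theorem~\ref{thm-del}, use the linear construction
with the least prime $q\ge(k\ln2+1)2^{k+1}$. A clause survives the deletion and
is violated by a given assignment with probability $2^{-k-1}$. So
$\del_{1/2}(F)$ has at most $e^{-q}$ satisfying assignments in expectation, and
$q^2=(4+o(1))N_k\le2k^24^k$.

\section{Three Lemmas for the Lower Bounds}

Both lower bounds follow one plan. We give each assignment $\alpha$ a random
weight $\varphi(\alpha)\ge0$ of mean $1$ that vanishes unless $\alpha$ satisfies
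the perturbed formula. We call certain typical assignments \emph{good} and set
\begin{equation}\label{eq-W}
W:=\E_\alpha\big[\mathbf 1[\alpha\text{ is good}]\,\varphi(\alpha)\big].
\end{equation}
Here and below, $\alpha$ and $\beta$ are independent uniformly random
assignments. By the Cauchy--Schwarz inequality,
$\Pr[W>0]\ge(\E W)^2/\E[W^2]$. It therefore suffices to show that $\alpha$ is
good w.h.p.\ and that $\E[W^2]\le1+o(1)$.

\subsection{From size to degree}

Removing a literal from every clause, as in~\cite{EL,Sch10}, would lose a
constant factor. We shorten only a few of the clauses at each vertex. The other
occurrences that cause trouble are merely \emph{marked}: they stay in their
clauses but are left out of the degree count. Part (i) below is a form of
Corr\'adi's inequality~\cite{Cor}.

\begin{lemma}\label{lem-trim}
Let $H$ be a linear hypergraph with at most $M^2$ edges.
\begin{itemize}
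\item[(i)] For every $\tau>0$, at most $M/\tau$ vertices have degree at least
$(1+\tau)M$.
\item[(ii)] Let $H$ be $k$-uniform. Then one can remove at most one vertex from
each edge, and mark at most $\lceil\sqrt k\rceil$ of the remaining vertices in
each edge, so that in the new hypergraph every vertex $v$ has degree at most
$(k+1)M$ and satisfies
\[
\sum_{e\ni v:\ v\text{ unmarked in }e}2^{-|e|}\le(1+2/\sqrt k)\,M2^{-k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose there are $s>0$ such vertices. Let $n_e$ of them lie in the edge
$e$, and let $I=\sum_en_e\ge s(1+\tau)M$. Linearity gives
$\sum_en_e(n_e-1)\le s^2$. By Cauchy--Schwarz,
\[
I^2\le M^2(I+s^2)\le M^2I+\frac{I^2}{(1+\tau)^2}.
\]
Hence $I\le M^2(1+\tau)^2/(\tau(2+\tau))$, and $s\le I/((1+\tau)M)\le M/\tau$.

(ii) Call a vertex \emph{heavy} if its degree is at least $(k+1)M$. By (i) there
are at most $M/k$ heavy vertices. Remove one heavy vertex from each edge that
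has one. By linearity, the shortened edges through a vertex $v$ have lost
distinct vertices, so there are at most $M/k$ of them. Heavy vertices remain
only in shortened edges, so all degrees are now at most $(k+1)M$.

Put $j=\lceil\sqrt k\rceil$, and call a vertex \emph{busy} if its new degree is
at least $(1+1/j)M$. By (i) there are at most $jM$ busy vertices. In each edge
mark $j$ busy vertices, or all of them if there are fewer. An edge in which a
busy vertex $v$ is unmarked contains $j$ other busy vertices, and these
$j$-sets are disjoint for different edges through $v$. So $v$ is unmarked in at
most $M$ edges. Consequently every vertex is unmarked in at most $(1+1/j)M$
edges. Shortened edges count twice in the sum, which is therefore at most
$(1+1/j+1/k)M2^{-k}$.
\end{proof}

\subsection{The clauses that threaten an assignment}

Only a small part of a formula poses any threat to a typical assignment. The
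next definition lists what we need to know about this part.

\begin{definition}
A weakly linear formula $A$ with clauses of size $k-1$ or $k$ is
\emph{$\delta$-sparse} if $|A|\le2^{(1+\delta)k}$, every variable occurs in at
most $2^{\delta k}$ clauses, and at most $2^{\delta k}$ pairs of clauses share
more than $k/2$ variables.
\end{definition}

Let $0\le p\le\frac12$. For a literal $u$, put $w_\alpha(u)=1-p$ if $u$ is false
under $\alpha$, and $w_\alpha(u)=p$ otherwise. Then
\[
\pi_C(\alpha):=\prod_{u\in C}w_\alpha(u)
\]
is the probability that $\alpha$ violates the flipped version of $C$. Note that
\begin{equation}\label{eq-w}
\E\,w_\alpha(u)=\tfrac12,\qquad
\E[w_\alpha(u)w_\alpha(\bar u)]\le\tfrac14,\qquad
\E[w_\alpha(u)^2]\le\tfrac12 .
\end{equation}
We call a formula \emph{admissible} if it is weakly linear, has at most
$k^24^k$ clauses, each of size $k-1$ or $k$, and contains no literal more than
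$k^32^k$ times.

\begin{lemma}\label{lem-sparse}
Fix $L\ge1$ and $\delta>0$. Let $G$ be admissible, with $L\pi_C\le1$ for all
$C\in G$. Choose $\alpha$ at random, and then form $A\subseteq G$ by including
each clause $C$ independently with probability $L\pi_C(\alpha)$.
\begin{itemize}
\item[(i)] If all clauses of $U\subseteq G$ contain the literal $u$, then for
every $t\ge0$,
\[
\E\big[(1+t)^{|A\cap U|}\bigm|\alpha(u)\big]\le e^{t\mu},\qquad\text{where }
\mu=2Lw_\alpha(u)\sum_{C\in U}2^{-|C|}.
\]
\item[(ii)] The formula $A$ is $\delta$-sparse w.h.p.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $T\subseteq U$. The sets $C\setminus\{u\}$ with $C\in T$ are pairwise
disjoint. So a variable occurs in at most two of them, and if in two, then with
opposite signs. By \eqref{eq-w},
\[
\Pr[T\subseteq A\mid\alpha(u)]\le\prod_{C\in T}Lw_\alpha(u)2^{1-|C|}.
\]
Multiplying by $t^{|T|}$ and summing over $T$ gives the claim.

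(ii) We have $\E|A|\le2Lk^22^k$. A clause shares two or more variables with at
most $3\binom k2\le2k^2$ others. By \eqref{eq-w}, two distinct clauses $C,D$
both lie in $A$ with probability at most $2L^22^{-|C|-|D|}\le8L^24^{-k}$. So the
expected number of pairs in $A$ sharing more than $k/2$ variables is at most
$16L^2k^4$. Markov's inequality gives the first and the third condition of
sparseness. By (i) with $t=1$, a given literal lies in more than
$2^{\delta k-1}$ clauses of $A$ with probability at most
$e^{4Lk^3}2^{-2^{\delta k-1}}$. A union bound over the at most $k^34^k$ literals
of $G$ gives the second condition.
\end{proof}

\subsection{A product estimate}

The following lemma will bound both second moments. It says that for a sparse
formula, a product of local factors of mean about $1$ has mean at most
$1+o(1)$. Condition \eqref{eq-entropy} is the source of the constant $\ln2$.
Prescribing the value of a variable costs a factor $2$ in probability, and the
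condition says that the product gains less than this per variable.

\begin{lemma}\label{lem-product}
For every $\gamma\in(0,\frac15]$ there is a
$\delta=\delta(\gamma)\in(0,\frac1{20})$ with the following property. Let $A$
be $\delta$-sparse. Suppose at most $\gamma k$ literals are marked in each
clause, and every variable has at most $d$ unmarked occurrences in $A$. Let
$0\le a\le2^{\delta k}$ satisfy
\begin{equation}\label{eq-entropy}
d\ln(1+a)\le(1-4\gamma)\,k\ln2 .
\end{equation}
For $C\in A$, let $f_C:\{0,1\}^{\vbl(C)}\to[-a,a]$ be functions with
\[
\sum_\sigma|f_C(\sigma)|\le2^{\delta k}\quad\text{for each }C,
\qquad\text{and}\qquad
\sum_{C\in A}|\E_\beta f_C(\beta)|\le2^{-k/4}.
\]
Then $\E_\beta\prod_{C\in A}(1+f_C(\beta))\le1+o(1)$, where the error term
depends only on $\gamma$ and $k$.
\end{lemma}

\begin{proof}
Put $t_0=\lceil6/\gamma^2\rceil$, $s=16t_0^2$, $\delta=1/(24s)$ and
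$B=2^{\delta k}$. Note that $\delta\le\gamma^2/20$. For $T\subseteq A$, let
$z(T)=\E_\beta\prod_{C\in T}f_C(\beta)$. Call a nonempty $T$ \emph{connected} if
it is connected under the relation of sharing a variable. The value $z(T)$ is
the product of the values of the components of $T$. Hence
\[
\E_\beta\prod_{C\in A}(1+f_C)=\sum_{T\subseteq A}z(T)
\le\exp\Big(\sum_{T\text{ connected}}|z(T)|\Big).
\]
Single clauses contribute at most $2^{-k/4}$ to the last sum. We show that the
connected sets with at least two clauses contribute $o(1)$.

For every $K\subseteq T$ we have
\begin{equation}\label{eq-z}
|z(T)|\le a^{|T\setminus K|}\,B^{|K|}\,2^{-|\vbl(K)|}.
\end{equation}
Indeed, the factors outside $K$ have absolute value at most $a$, and the sum of
$\prod_{C\in K}|f_C|$ over all assignments to $\vbl(K)$ is at most
$\prod_{C\in K}\sum_\sigma|f_C(\sigma)|$.

We choose $K$ by a greedy procedure similar to the one in Beck's algorithmic
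Local Lemma~\cite{Beck}. Let $\Gamma$ be the graph on $A$ in which two distinct
clauses are adjacent if some clause of $A$, possibly one of the two, shares a
variable with both. Its degrees are at most $(kB)^2$. A $\Gamma$-connected set
of size $t$ is traversed by a walk of length $2(t-1)$ from any of its members.
So a given clause lies in at most $(kB)^{4t}$ such sets. Say that $K$
\emph{covers} a clause if at most $\gamma k$ variables of that clause lie
outside $\vbl(K)$. Let $\cov(K)$ be the set of clauses of $A$ covered by $K$.

\medskip
\emph{Claim.} Every connected $T$ has a \emph{skeleton}, that is, a
$\Gamma$-connected set $K$ with $K\subseteq T\subseteq\cov(K)$ and
$|\vbl(K)|\ge\gamma k|K|$.

\medskip
To see this, let $K$ initially consist of one clause of $T$. As long as $K$
does not cover all of $T$, connectivity gives an uncovered $D\in T$ that shares
a variable with a covered $D'\in T$. The clause $D'$ has a variable in
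$\vbl(K)$, so $D$ is adjacent in $\Gamma$ to a member of $K$. Add $D$ to $K$.
This adds more than $\gamma k$ variables to $\vbl(K)$, and the claim follows.

\medskip
\emph{Sets with a skeleton of size at least $t_0$.} A clause covered by $K$ has
at least $k-1-2\gamma k\ge(1-3\gamma)k$ unmarked occurrences of variables from
$\vbl(K)$. Thus $|\cov(K)|\le d\,|\vbl(K)|/((1-3\gamma)k)$. Since
$1-4\gamma\le(1-\gamma)(1-3\gamma)$, condition \eqref{eq-entropy} yields
$(1+a)^{|\cov(K)|}\le2^{(1-\gamma)|\vbl(K)|}$. By \eqref{eq-z}, every skeleton
$K$ of size $t$ satisfies
\[
\sum_{T:\ K\subseteq T\subseteq\cov(K)}|z(T)|
\le B^t\,2^{-|\vbl(K)|}(1+a)^{|\cov(K)|}
\le\big(B2^{-\gamma^2k}\big)^t .
\]
The total contribution of these sets is therefore at most
\[
|A|\sum_{t\ge t_0}\big(k^4B^52^{-\gamma^2k}\big)^t
\le2^{2k}\sum_{t\ge t_0}2^{-\gamma^2kt/2}=O(2^{-k}).
\]

\emph{Sets with a skeleton $K$ of size less than $t_0$.} There are at most
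$t_0^2k^2/2$ pairs of variables in $\vbl(K)$. Each pair occurs in at most four
clauses, and each covered clause contains at least $k^2/8$ of the pairs. Hence
$|T|\le|\cov(K)|\le s$. A given clause lies in at most $R:=s(kB)^{4s}$ connected
sets of size at most $s$.

At most $BR$ of these sets contain two clauses sharing more than $k/2$
variables. For them, \eqref{eq-z} applied with a single clause gives
$|z(T)|\le B^s2^{1-k}$. There are at most $2^kBR$ other sets with $|T|\ge2$. In
those, any two clauses together have at least $3k/2-2$ variables, so
\eqref{eq-z} gives $|z(T)|\le B^s2^{2-3k/2}$. The total is
\[
O\big(RB^{s+1}2^{-k/2}\big)=O\big(sk^{4s}B^{5s+1}2^{-k/2}\big)=o(1),
\]
because $B^{5s+1}\le2^{k/4}$.
\end{proof}

\section{Proof of Theorem~\ref{thm-flip}}

Part (c) was proved in Section~\ref{sec-upper}. Parts (a) and (b) both follow
from a statement about degrees.

\begin{proposition}\label{prop-degree}
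Fix $\varepsilon\in(0,1)$, and let $p\le\frac12$ with $pk\to\infty$. Let $G$ be
admissible, with at most $\lceil\sqrt k\rceil$ marked literals in each clause.
Suppose that every literal $u$ satisfies
\[
\sum_{C\ni u:\ u\text{ unmarked in }C}2^{-|C|}\le(1-\varepsilon)\frac{k\ln2}2 .
\]
Then $\flip_p(G)$ is satisfiable w.h.p.
\end{proposition}

\begin{proof}
Put $\gamma=\varepsilon/10$, $\delta=\delta(\gamma)$ and
$L=\lceil12/\gamma^2\rceil$.

We first split the noise into two stages. The flipped version of $C$ is
described by the unique pattern $\sigma_C\in\{0,1\}^{\vbl(C)}$ that violates it.
This pattern has distribution $\pi_C$, and $\pi_C\le(1-p)^{k-1}\le1/L$ for
large $k$. So the vector $L\pi_C$ has entries in $[0,1]$ that sum to the
integer $L$. The vertices of the polytope of all such vectors are the indicator
vectors of $L$-element sets. Hence there is a random \emph{list} $\Lambda_C$ of
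exactly $L$ patterns with $\Pr[\sigma\in\Lambda_C]=L\pi_C(\sigma)$ for every
$\sigma$. We generate $\flip_p(G)$ by drawing all lists independently and then
drawing each $\sigma_C$ uniformly from $\Lambda_C$.

Write $\alpha_C$ for the restriction of $\alpha$ to $\vbl(C)$. Let
$A(\alpha)=\{C\in G:\alpha_C\in\Lambda_C\}$, and define
\[
\varphi(\alpha)=\prod_{C\in A(\alpha)}\frac L{L-1}\,\mathbf 1[\sigma_C\ne\alpha_C].
\]
Given the lists, $\varphi(\alpha)$ has mean $1$. It is positive only if $\alpha$
satisfies $\flip_p(G)$. Call $\alpha$ \emph{good} if $A(\alpha)$ is
$\delta$-sparse and every variable has at most
\[
d:=Lk\big((1-\varepsilon)\ln2+2\gamma\big)
\]
unmarked occurrences in $A(\alpha)$. This depends on $\alpha$ and the lists, but
not on the second stage.

\medskip
\emph{The first moment.} When $\alpha$ and the lists are random, $A(\alpha)$ is
distributed as in Lemma~\ref{lem-sparse}, so it is $\delta$-sparse w.h.p. Let
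$X_u$ count the unmarked occurrences of the literal $u$ in $A(\alpha)$.
Condition on $\alpha(u)$, and put
$\mu_u=w_\alpha(u)(1-\varepsilon)Lk\ln2\le Lk$. By Lemma~\ref{lem-sparse}(i)
with $t=\gamma$, and since $\ln(1+\gamma)\ge\gamma-\gamma^2/2$,
\[
\Pr[X_u\ge\mu_u+\gamma Lk]
\le\exp\big(\gamma\mu_u-(\mu_u+\gamma Lk)(\gamma-\gamma^2/2)\big)
\le e^{-\gamma^2Lk/4}\le e^{-3k}.
\]
At most $k^34^k$ literals occur in $G$, so w.h.p.\ none of these events happens.
As $w_\alpha(x)+w_\alpha(\bar x)=1$, we then have $X_x+X_{\bar x}\le d$ for
every variable $x$. Thus $W$, defined by \eqref{eq-W}, has mean $1-o(1)$.

\medskip
\emph{The second moment.} Fix the lists and a good $\alpha$. The patterns
$\sigma_C$ are independent, so $\E[\varphi(\alpha)\varphi(\beta)]$ is a product
over the clauses. A clause outside $A(\alpha)\cap A(\beta)$ contributes $1$. A
clause in this intersection contributes $(\frac L{L-1})^2(1-\frac1L)$ if
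$\beta_C=\alpha_C$, and $(\frac L{L-1})^2(1-\frac2L)$ otherwise. Therefore
\[
\E[\varphi(\alpha)\varphi(\beta)]=\prod_{C\in A(\alpha)}(1+f_C(\beta)),
\qquad
f_C(\beta)=\begin{cases}
\frac1{L-1}&\text{if }\beta_C=\alpha_C,\\[2pt]
-\frac1{(L-1)^2}&\text{if }\beta_C\in\Lambda_C\setminus\{\alpha_C\},\\[2pt]
0&\text{otherwise.}
\end{cases}
\]
Each $f_C$ has mean zero, and $\sum_\sigma|f_C(\sigma)|=2/(L-1)\le1$. With
$a=1/(L-1)$ we have
\[
d\ln(1+a)\le\frac L{L-1}(1-\varepsilon+3\gamma)\,k\ln2
\le(1+\gamma)(1-7\gamma)\,k\ln2\le(1-4\gamma)\,k\ln2 .
\]
Also $\lceil\sqrt k\rceil\le\gamma k$. So Lemma~\ref{lem-product} applies and
gives $\E_\beta\,\E[\varphi(\alpha)\varphi(\beta)]\le1+o(1)$. The weights are
nonnegative, so restricting $\beta$ to good assignments cannot increase this
quantity. Averaging over $\alpha$ and the lists, we get $\E[W^2]\le1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-flip}(a)]
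View $F$ as a linear hypergraph whose vertices are literals, and apply
Lemma~\ref{lem-trim}(ii) with $M=(1-\varepsilon/2)k2^{k-1}\ln2$. The resulting
formula $G$ satisfies the hypotheses of Proposition~\ref{prop-degree} with
$\varepsilon/4$ in place of $\varepsilon$. If we use the same flips in both
formulas, every assignment satisfying $\flip_p(G)$ satisfies $\flip_p(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-flip}(b)]
Apply Lemma~\ref{lem-trim}(ii) to the hypergraph $\{\vbl(C):C\in F\}$, with
$M=(1-\varepsilon/2)k2^k\ln2$. Give an occurrence of a variable in an edge $e$
of the new hypergraph the weight $2^{-|e|}$. For each variable, split its
unmarked occurrences greedily into two classes whose weights differ by at most
$2^{1-k}$. Make one class positive and the other negative, and make all marked
occurrences positive. This gives a linear formula $G$ in which the unmarked
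occurrences of each literal have total weight at most
\[
\tfrac12(1+2/\sqrt k)M2^{-k}+2^{-k}\le(1-\varepsilon/4)\frac{k\ln2}2 .
\]
By Proposition~\ref{prop-degree}, $\flip_{1/2}(G)$ is satisfiable w.h.p. For
$p=\frac12$ the initial signs do not matter. So $\flip_{1/2}(G)$ is distributed
as $\flip_{1/2}(F)$ with some occurrences removed, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm-del}}

The construction was given in Section~\ref{sec-upper}. For the lower bound, put
$\gamma=\frac15$ and $\delta=\delta(\frac15)$. We assume that
\[
2^{-\delta k/2}\le\eta\le\tfrac12
\qquad\text{and}\qquad
|F|\le M^2,\quad\text{where }M=\frac{2^{-25}\,k2^k}{\ln(1/\eta)} .
\]
This will prove the theorem with $c=\min\{\delta/2,2^{-50}\}$.

Since constant factors no longer matter, we follow~\cite{EL,Sch10} and remove a
literal of largest degree from each clause. Call the resulting $(k-1)$-CNF
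formula $G$. By Lemma~\ref{lem-trim}(i), at most $M$ literals have degree at
least $2M$ in $F$. If one of them remains in a clause, another one was removed
from that clause, and different clauses through it lose different literals.
Hence every literal occurs at most $2M$ times in $G$. In particular, $G$ is
admissible. It suffices to show that $\del_\eta(G)$ is satisfiable w.h.p.

Let $A(\alpha)$ be the set of clauses of $G$ that $\alpha$ violates, and put
\[
d=\frac{k\ln2}{15\ln(1/\eta)},\qquad
\lambda=2M\cdot2^{-(k-2)}=\frac{2^{-22}\,k}{\ln(1/\eta)} .
\]
Then $d\ge1$, $\lambda\ge2^{-22}$ and $4\lambda/d\le2^{-15}$. Call a literal
\emph{overfull} if it lies in more than $d$ clauses of $A(\alpha)$. When $\eta$
is small we cannot exclude overfull literals, but we can show that they do not
accumulate in one clause.

\begin{lemma}\label{lem-overfull}
W.h.p., every clause of $A(\alpha)$ has fewer than $k/5$ overfull literals.
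\end{lemma}

\begin{proof}
Let $t=\lceil k/5\rceil$. Fix $C_0\in G$ and distinct literals
$u_1,\dots,u_t\in C_0$. Let $Y$ be the number of sequences $(C_1,\dots,C_t)$ with
$u_i\in C_i\ne C_0$ such that $C_0,\dots,C_t$ are all violated. By weak
linearity, the clauses of such a sequence are distinct.

Condition on $C_0,\dots,C_{i-1}$ being violated, and let $U$ be the set of their
literals. There are at most $2M$ choices of $C_i$ with $C_i\cap U=\{u_i\}$, and
each is violated with probability at most $2^{-(k-2)}$. By weak linearity there
are at most $|U|\le k^2$ other choices. Each of them has at most $i\le t$
literals in $U$, and is violated with probability at most $2^{-(k-1-t)}$. The
expected number of violated choices is thus at most
$\lambda+k^22^{t+1-k}\le2\lambda$. It follows that
$\E Y\le2^{-(k-1)}(2\lambda)^t$.

If $C_0$ is violated and all $u_i$ are overfull, then
$Y\ge\lfloor d\rfloor^t\ge(d/2)^t$. By Markov's inequality, this has probability
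at most $2^{-(k-1)}(4\lambda/d)^t\le2^{-(k-1)}8^{-k}$. There are at most
$k^24^k\cdot2^{k-1}$ choices of $C_0$ and $\{u_1,\dots,u_t\}$, so the lemma
follows from the union bound.
\end{proof}

We now define the weights. Put $\nu=1/(2^{k-1}-1)$ and $b=(1-\eta)/\eta$, so
that $b\nu=o(2^{-2k/3})$. Let $h_C(\alpha)=1$ if $\alpha$ violates $C$, and
$h_C(\alpha)=-\nu$ otherwise. Then $\E_\alpha h_C(\alpha)=0$. Set
\[
\varphi(\alpha)=\prod_{C\text{ kept}}\big(1-h_C(\alpha)\big)
\prod_{C\text{ deleted}}\big(1+b\,h_C(\alpha)\big).
\]
This is nonnegative, and it vanishes if $\alpha$ violates a clause that is kept.
Since $\eta b=1-\eta$ and $(1-\eta)+\eta b^2=b$, averaging over the deletions
gives
\begin{equation}\label{eq-pair}
\E\,\varphi(\alpha)=1,\qquad
\E[\varphi(\alpha)\varphi(\beta)]=\prod_{C\in G}\big(1+b\,h_C(\alpha)h_C(\beta)\big).
\end{equation}
Call $\alpha$ \emph{good} if $A(\alpha)$ is $\delta$-sparse, the conclusion of
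Lemma~\ref{lem-overfull} holds, and $\sum_{C\in G}h_C(\alpha)\ge-2^{2k/3}$.

\medskip
\emph{The first moment.} The first condition holds w.h.p.\ by
Lemma~\ref{lem-sparse} with $p=0$ and $L=1$, and the second by
Lemma~\ref{lem-overfull}. For the third, note that each $h_C$ has variance
$\nu$. For $C\ne D$, the covariance of $h_C$ and $h_D$ is at most $0$ if the
clauses share no literal, and at most $\nu^2$ if they share one. So
$\sum_Ch_C$ has variance at most $|G|(\nu+2kM\nu^2)=O(k^42^k)$, and Chebyshev's
inequality applies. Hence $W$, defined by \eqref{eq-W}, has mean $1-o(1)$.

\medskip
\emph{The second moment.} Let $\alpha$ and $\beta$ be good. All factors in
\eqref{eq-pair} are nonnegative. Those with $C\notin A(\alpha)$ have product
\[
\prod_{C\notin A(\alpha)}\big(1-b\nu h_C(\beta)\big)
\le\exp\Big(-b\nu\sum_{C\notin A(\alpha)}h_C(\beta)\Big)
\le(1+o(1))\prod_{C\in A(\alpha)}e^{b\nu h_C(\beta)},
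\]
where we used the third condition on $\beta$. Therefore
\begin{equation}\label{eq-final}
\E[\varphi(\alpha)\varphi(\beta)]\le(1+o(1))\prod_{C\in A(\alpha)}(1+f_C(\beta)),
\qquad f_C:=(1+bh_C)\,e^{b\nu h_C}-1 .
\end{equation}
The right-hand side is nonnegative for every $\beta$, good or not. So for an
upper bound we may average it over all $\beta$.

It remains to check the hypotheses of Lemma~\ref{lem-product}, with $a=2/\eta$.
On the pattern violating $C$ we have $0\le f_C\le2/\eta$, and on the $1/\nu$
other patterns we have $-2b\nu\le f_C\le0$. Thus $|f_C|\le a$, and both $a$ and
$\sum_\sigma|f_C(\sigma)|$ are at most $4/\eta\le2^{\delta k}$. Since $1+bh_C$
has mean $1$,
\[
|\E_\beta f_C|=\big|\E_\beta\big[(1+bh_C)(e^{b\nu h_C}-1)\big]\big|
\le\nu\cdot\frac1\eta\cdot2b\nu+b\nu^2\le\frac{3\nu^2}{\eta^2}.
\]
Summed over the at most $2^{(1+\delta)k}$ clauses of $A(\alpha)$, this is less
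than $2^{-k/4}$. Now mark the overfull literals. Each clause of $A(\alpha)$
receives fewer than $\gamma k$ marks. Only one literal of each variable can
occur in $A(\alpha)$, so each variable has at most $d$ unmarked occurrences.
Finally, $1+a\le\eta^{-3}$, and hence
\[
d\ln(1+a)\le\tfrac15k\ln2=(1-4\gamma)\,k\ln2 .
\]
Lemma~\ref{lem-product} and \eqref{eq-final} now give $\E[W^2]\le1+o(1)$, which
completes the proof.\qed

\section{Open Problems}

The main question is whether the noise can be removed. Does every
unsatisfiable linear $k$-CNF formula have $(1-o(1))N_k$ clauses, or at least
$\Omega(k^24^k)$? By Theorem~\ref{thm-del}, a formula with $o(k^24^k)$ clauses
becomes satisfiable w.h.p.\ when a suitable vanishing fraction of its clauses is
deleted at random. A construction of that size would therefore have to
coordinate nearly all of its clauses.

A smaller question concerns linear formulas under light noise. For
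$1/k\ll p<\frac12$, Theorem~\ref{thm-flip} places the threshold between
$(\frac14-o(1))N_k$ and $(1+o(1))N_k$. We expect the larger value to be correct.
Our proof loses the factor $4$ on variables that occur mostly with one sign.

Finally, both of our constructions are probabilistic. They do not answer the
question in~\cite{Sch10} of finding an explicit unsatisfiable linear $k$-CNF
formula of size $2^{O(k)}$.

\end{document}
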